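# Variational Estimation and the Sample Complexity of Rényi Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to estimate the Rényi mutual information of any order $\alpha>0$, $\alpha\ne1$, when the density ratio is at most $B$ and belongs to a known class of $2^d$ critics. At fixed small accuracy, our upper and lower bounds match up to constants in both $B$ and $d$. The exponent of $B$ is $\max\{(1-\alpha)/\alpha,\,1/2,\,\alpha/2,\,\alpha-1\}$, and it is attained by a variational estimator. The dependence on the accuracy $\epsilon$ is sharp up to a factor $\sqrt{\log(1/\epsilon)}$ in one term. We also characterize, for every distribution, how much Rényi information a distribution-free confidence bound can certify. It follows that $2/3$ is the easiest order to certify, whatever the distribution. Finally, we show that Sibson's information has a strictly larger exponent at every order above $1/2$, even when the density ratio is known.

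## 1 Introduction

Mutual information and its Rényi generalizations measure the dependence between two random variables by comparing their joint law with the product of its marginals. They serve as training objectives in representation learning [2, 9, 13] and as complexity measures in generalization bounds [6]. In high dimensions they are usually estimated by optimizing a variational formula over a class of functions, called critics [2, 3, 12].

These estimators deteriorate when the dependence is strong [9, 15]. For Shannon information some deterioration is unavoidable: McAllester and Stratos [11] proved that a distribution-free lower confidence bound computed from $n$ pairs cannot exceed $2\log n+O(1)$. Experiments have found Rényi estimators of intermediate orders $\alpha\in(0,1)$ to be more stable [3]. This raises the question of what each order costs in samples, and of which order is cheapest. To our knowledge, neither question has been answered.

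We answer both. Suppose that the density ratio is bounded by $B$ and lies in a known class of $2^d$ critics, while the marginals are unknown. We prove that, at fixed small accuracy, the minimax sample size is

$$
n\asymp d\,B^{a}+\sqrt d\,B^{b},\qquad a=\frac{|\alpha-1|}{\alpha\wedge1},\qquad b=\frac{\alpha\vee1}{2};\tag{1.1}
$$

see Theorem 3.1. For fixed $d$, the exponent of $B$ has four regimes.

| Order | $0<\alpha\le 2/3$ | $2/3\le\alpha<1$ | $1<\alpha\le2$ | $\alpha\ge2$ |
|---|---|---|---|---|
| Exponent | $(1-\alpha)/\alpha$ | $1/2$ | $\alpha/2$ | $\alpha-1$ |

The estimator that attains (1.1) evaluates a variational objective on all pairs formed from two marginal samples. At these sample sizes the empirical objective of a critic need not be close to its expectation, so uniform convergence cannot prove the result. Instead, we compare each critic with the optimizer over *all* measurable functions with the same range (Lemma 4.2). That optimizer is a clipped density ratio, and its integral in either variable is bounded independently of $B$.

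The comparison holds for every distribution, so it also yields confidence bounds. In Section 4.1 we find the best such bound at each distribution and deduce the optimality of the order $2/3$. Section 3.1 treats Sibson's information, Section 5 gives an example, and Section 6 contains the proofs.

### 1.1 Related Work

We use the Rényi–Donsker–Varadhan formula of Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang [3], in a linearized form that is also an instance of the formula of Nguyen, Wainwright and Jordan [12]. For critics with $d$ parameters and values in $[1/B,B]$, the sample bound in [3] is $d\epsilon^{-2}B^{4\max\{\alpha,|\alpha-1|\}}$, up to logarithms. At $\alpha=2/3$ its exponent is $8/3$, against $1/2$ in (1.1). Kim, Varshney and Alabi [8] give nearly matching bounds in the critic dimension and the accuracy for the class-restricted Rényi objective. Both works concern two arbitrary measures, and their bounds do not use the relation between a joint law and its marginals.

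Reusing all pairs in a batch is standard practice [13], and the resulting Shannon objective is analyzed by uniform convergence in [17]. Our analysis uses a negative quadratic offset, as in [10], and a lower-tail estimate in the spirit of Janson's inequality [7]. Contamination and birthday arguments were applied to information certificates in [11]. The contrast between collision counting and the estimation of non-polynomial functionals is known for the Rényi entropy of a discrete distribution [1]. Our bound for Sibson's information uses the classical method of moment matching; see, e.g., [5].

## 2 Background on Rényi Mutual Information

Throughout, $\alpha\in(0,\infty)\setminus\{1\}$ is fixed, $a$ and $b$ are given by (1.1), and $c,C$ denote positive constants that depend only on $\alpha$. We write $Q(f)$ for $\int f\,dQ$.

Let $P$ be a probability measure on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. Denote its marginals by $\mu,\nu$ and put $\pi=\mu\times\nu$. Let $\rho$ be the density of the absolutely continuous part of $P$ with respect to $\pi$, set equal to $+\infty$ on a $\pi$-null set that carries the singular part. The Rényi mutual information is the Rényi divergence of $P$ from $\pi$ [16]:

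$$
I_\alpha(P)=\frac{\log A(P)}{\alpha-1},\qquad A(P)=P(\rho^{\alpha-1}).\tag{2.1}
$$

We have $A(P)=\pi(\rho^\alpha)$ if $\alpha<1$ or $P\ll\pi$. If $\rho\le B$, then $0\le I_\alpha(P)\le\log B$. Because $\mu$ and $\nu$ are the marginals of $P$,

$$
\int\rho(x,y)\,\nu(dy)\le1,\qquad \int\rho(x,y)\,\mu(dx)\le1\tag{2.2}
$$

for almost every $x$ and $y$, respectively.

In our normalization, Theorem 3.1 of [3] states that

$$
I_\alpha(P)=\sup_{r}\Big\{\frac{\alpha}{\alpha-1}\log P(r^{\alpha-1})-\log\pi(r^\alpha)\Big\},\tag{2.3}
$$

where $r$ ranges over the measurable functions bounded away from $0$ and $\infty$. Define

$$
L(r)=\alpha P(r^{\alpha-1})+(1-\alpha)\pi(r^\alpha).
$$

Comparing $t^\alpha$ with its tangent at $t=1$, where $t=P(r^{\alpha-1})/\pi(r^\alpha)$, turns (2.3) into

$$
L(r)\ge A(P)\quad(\alpha<1),\qquad L(r)\le A(P)\quad(\alpha>1).\tag{2.4}
$$

For $\alpha>1$ this extends to all bounded $r\ge0$ by taking limits.

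## 3 Sample Complexity of Rényi Mutual Information

For a class $\mathcal R$ of measurable functions $\mathcal X\times\mathcal Y\to[0,B]$, let $\mathcal P(\mathcal R)$ be the set of laws $P\ll\pi$ whose density ratio has a version in $\mathcal R$. Let $n_\alpha(B,d,\epsilon)$ be the least $n$ with the following property. For all spaces $\mathcal X,\mathcal Y$ and every such class with $|\mathcal R|\le2^d$, some estimator based on $n$ independent pairs is within $\epsilon$ of $I_\alpha(P)$ with probability at least $0.9$, for every $P\in\mathcal P(\mathcal R)$. Put

$$
\mathcal N(B,d,\epsilon;\ell)=B^a\Big(\frac1{\epsilon^2}+\frac{d}{\epsilon^{1/(\alpha\wedge1)}}\Big)+B^b\Big(\frac1\epsilon+\sqrt{\frac{d\ell}{\epsilon}}\Big).\tag{3.1}
$$

Our main result is the following. The upper bound is a consequence of Theorem 4.1, and the lower bound is proved in Section 6.3.

**Theorem 3.1 (Minimax Sample Complexity).** *There are $B_0,\epsilon_0>0$, depending only on $\alpha$, such that for all $B\ge B_0$, all integers $d\ge1$ and all $0<\epsilon\le\epsilon_0$,*

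$$
c\,\mathcal N(B,d,\epsilon;1)\le n_\alpha(B,d,\epsilon)\le C\,\mathcal N\big(B,d,\epsilon;\log(1/\epsilon)\big).
$$

We note three features of this result.

1. The factor $B^a$ is the cost of observing a rare event that carries much of $A(P)$. For $\alpha<1$ this is a pair with a small density ratio. For $\alpha>1$ it is a pair with a large one.
2. The factor $B^b$ is the cost of observing a coincidence between two different sample points.
3. For fixed $d$ and $\epsilon$, the order $1/2$ requires $\Theta(B)$ samples, while every order in $[2/3,1)$ requires only $\Theta(\sqrt B)$.

**Remark 3.2.** We do not know whether the factor $\sqrt{\log(1/\epsilon)}$ in the last term is necessary. The constants are not uniform as $\alpha\to1$, and we make no claim about the cost of optimizing over $\mathcal R$.

### 3.1 Sample Complexity of Sibson's Information

Sibson's information [14] replaces $\nu$ by the second marginal that minimizes the Rényi divergence. For $P\ll\pi$ it equals

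$$
I^{\rm S}_\alpha(P)=\frac{\alpha}{\alpha-1}\log\nu(m^{1/\alpha}),\qquad m(y)=\int\rho(x,y)^\alpha\,\mu(dx).
$$

Define $n^{\rm S}_\alpha(B,\epsilon)$ as above, with $I^{\rm S}_\alpha$ in place of $I_\alpha$ and with $|\mathcal R|=1$. Thus the density ratio is known, and only the marginals are unknown. The next theorem, proved in Section 6.5, shows that the square-root saving is lost.

**Theorem 3.3.** *Let $\gamma=\max\{a,2b\}$. Then $n^{\rm S}_\alpha(B,\epsilon)\le CB^\gamma/\epsilon^2$ for $B\ge1$ and $\epsilon\le1/2$. Conversely, for every $\gamma'<\gamma$ there is $\epsilon>0$ such that $n^{\rm S}_\alpha(B,\epsilon)\ge B^{\gamma'}$ for all sufficiently large $B$.*

For $\alpha>1/2$, the exponent $\gamma$ is strictly larger than the exponent $\max\{a,b\}$ of Theorem 3.1.

## 4 Variational Estimation of Rényi Mutual Information

Divide $3n$ independent pairs into three equal groups. Let $P_n$ be the empirical measure of the first group. Let $\mu_n$ be that of the $\mathcal X$-coordinates $X_i'$ of the second, and $\nu_n$ that of the $\mathcal Y$-coordinates $Y_j'$ of the third. Put $\pi_n=\mu_n\times\nu_n$ and

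$$
\widehat L(r)=\alpha P_n(r^{\alpha-1})+(1-\alpha)\pi_n(r^\alpha).
$$

Given a floor $\tau>0$, which is used only when $\alpha<1$, define

$$
\widehat I=\frac{\log\widehat A}{\alpha-1},\qquad
\widehat A=\begin{cases}\min_{r\in\mathcal R}\widehat L(r\vee\tau),&\alpha<1,\\[2pt] 1\vee\max_{r\in\mathcal R}\widehat L(r),&\alpha>1.\end{cases}\tag{4.1}
$$

**Theorem 4.1.** *Let $B\ge1$, $d\ge1$ and $0<\epsilon\le1/2$. Let $\mathcal R$ consist of at most $2^d$ functions with values in $[0,B]$. Take $\tau=(c\epsilon)^{1/\alpha}B^{-a}$ and $n\ge C\mathcal N(B,d,\epsilon;\log(1/\epsilon))$. For every $P$, with probability at least $0.9$, both of the following hold:*

1. *$\widehat I\le I_\alpha(P)+\epsilon$.*
2. *If $P\in\mathcal P(\mathcal R)$, then $\widehat I\ge I_\alpha(P)-\epsilon$.*

The first assertion requires neither a correct model nor a bounded density ratio. It rests on the following comparison, in which $\widehat V=\widehat L/(\alpha(\alpha-1))$. Both results are proved in Section 6.2.

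**Lemma 4.2 (Comparison with the Clipped Optimizer).** *Let $B\ge1$. Let $0<\tau\le1$ if $\alpha<1$, and $\tau=0$ if $\alpha>1$. Put*

$$
\bar\rho=(\rho\wedge B)\vee\tau,\qquad S=\max_{\tau\le t\le B}t^{\alpha-1}.
$$

*Let $\mathcal R$ consist of at most $2^d$ functions with values in $[\tau,B]$, where $d\ge1$, and let $0<\eta\le1/2$. For every $P$, with probability at least $0.95$,*

$$
\max_{r\in\mathcal R}\widehat V(r)\le\widehat V(\bar\rho)+C\Big[\eta\,\pi(\bar\rho^\alpha)+\frac{dS}{n}+\frac{dB^\alpha\log(1/\eta)}{n^2}\Big].\tag{4.2}
$$

### 4.1 Distribution-Free Lower Confidence Bounds

**Definition 4.3.** A *certificate* of order $\alpha$ is a function $\widetilde I$ of $n$ pairs such that $Q^n(\widetilde I\le I_\alpha(Q))\ge0.9$ for every law $Q$ on $\mathcal X\times\mathcal Y$. The *certifiable information* $\mathsf C_{\alpha,n}(P)$ is the supremum of all $t$ such that some certificate satisfies $P^n(\widetilde I\ge t)\ge1/2$.

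A certificate may use a critic suited to $P$, but it must be valid for every law. Hence $\mathsf C_{\alpha,n}$ measures the limitation that remains after the best critic has been found.

For $\alpha>1$ and real $n>1$, let $B_n$ be the positive solution of

$$
P\big((1\wedge \rho/B)^{\alpha-1}\big)=\frac1n+\frac B{n^2}.\tag{4.3}
$$

The left side is continuous and nonincreasing in $B$, and tends to $1$ as $B\to0$. So the solution exists, is unique, and is at most $n^2$. Put

$$
J_n(P)=\frac1{\alpha-1}\log\Big[1+P\big((\rho\wedge B_n)^{\alpha-1}\big)\Big],
$$

and set $J_n=0$ for $n\le1$. The next two results are proved in Section 6.4.

**Theorem 4.4 (Certifiable Rényi Information).** *The following hold for every $P$ and every $n\ge1$.*

1. *If $\alpha<1$, then*
$$
\Big|\mathsf C_{\alpha,n}(P)-\min\Big\{I_\alpha(P),\ \frac{\alpha}{1-\alpha}\log n,\ 2\log n\Big\}\Big|\le C.
$$
2. *If $\alpha>1$, then $J_{cn}(P)-C\le\mathsf C_{\alpha,n}(P)\le J_{100n}(P)+C$.*

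In particular, no order certifies more than $2\log n+C$. Moreover, any sample size that suffices at some order also suffices at the order $2/3$.

**Corollary 4.5 (The Easiest Order).** *If $\mathsf C_{\alpha,n}(P)\ge I_\alpha(P)-t$ for some $t\ge0$, then*

$$
\mathsf C_{2/3,n}(P)\ge I_{2/3}(P)-C(1+t).
$$

## 5 Example: Correlated Gaussians

Let $(X,Y)$ consist of $D$ independent pairs of standard Gaussians with correlation $t$. A Gaussian integral gives, for $\alpha<1$,

$$
I_\alpha=D\Big[-\frac12\log(1-t^2)+\frac{\log\big(1-(1-\alpha)^2t^2\big)}{2(1-\alpha)}\Big].
$$

By Theorem 4.4, certifying this value to within a sufficiently large additive constant takes $\Theta(e^{\max\{a,1/2\}I_\alpha})$ pairs. For $t=0.9$ we have $I_{1/2}\approx0.604D$ and $I_{2/3}\approx0.689D$. The order $1/2$ therefore needs about $e^{0.604D}$ pairs. The order $2/3$ certifies a larger quantity from about $e^{0.344D}$ pairs.

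## 6 Proofs

### 6.1 Deviation Inequalities

Let $\xi_1,\dots,\xi_n$ be i.i.d. with $|\xi_i|\le\beta$, and let $\kappa\in(0,1]$ and $s>0$. Apply $e^u\le1+u+u^2$ to $u=\kappa\xi_i/\beta$ and use Markov's inequality. With probability at least $1-e^{-s}$,

$$
\frac1n\sum_i\xi_i\le \mathbb E\Big[\xi_1+\frac{\kappa\xi_1^2}{\beta}\Big]+\frac{\beta s}{\kappa n}.\tag{6.1}
$$

We also use the following consequence of [4, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables, and let $Z_j$ not depend on the $j$th variable. If $0\le Z-Z_j\le1$ for all $j$ and $\sum_j(Z-Z_j)\le Z$, then

$$
\mathbb P\big(Z<\mathbb EZ-\sqrt{2s\,\mathbb EZ}\big)\le e^{-s}.\tag{6.2}
$$

Call $H:\mathcal X\times\mathcal Y\to[0,M]$ an *$(M,R)$-kernel* if $\nu(H(x,\cdot))\le R$ and $\mu(H(\cdot,y))\le R$ for almost all $x,y$. After setting $H$ to zero on null sets of rows and columns, we may assume that these bounds hold everywhere. Two terms of $\pi_n(H)$ are independent unless they share an index, so

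$$
\operatorname{Var}\pi_n(H)\le\Big(\frac{2R}n+\frac M{n^2}\Big)\pi(H).\tag{6.3}
$$

**Lemma 6.1.** *Let $H$ be an $(M,R)$-kernel, $\kappa\in(0,1]$, and $s,\ell>0$.*

1. *With probability at least $1-2e^{-s}$,*
$$
\pi_n(H)\ge(1-\kappa)\pi(H)-\frac{2s}{\kappa n}\Big(R+\frac Mn\Big).
$$
2. *There is a random variable $T\ge0$ with $\mathbb ET\le2e^{-\ell}\pi(H)$ and the following property. For each function $k$ with $|k|\le H$, with probability at least $1-2e^{-s}$,*
$$
\pi_n(k)\ge\pi(k)-3\kappa\,\pi(k^2/H)-\frac{s}{\kappa n}\Big(4R+\frac{(\ell+1)M}n\Big)-T.
$$
*Here $0/0=0$, and $T$ does not depend on $k$.*

*Proof.* Put $h(x)=\nu_n(H(x,\cdot))$.

1) Let $\lambda=\kappa/(R+M/n)$, $\psi(t)=(1-e^{-\lambda t})/\lambda$ and $W=\mu(\psi(h))$. Then

$$
\mathbb E\big[e^{-\lambda n\pi_n(H)}\mid Y'\big]=(1-\lambda W)^n\le e^{-\lambda nW}.
$$

Hence $\pi_n(H)\ge W-s/(\lambda n)$ with probability at least $1-e^{-s}$. Since $\psi(t)\ge t-\lambda t^2/2$ and $\mathbb Eh(x)^2\le(R+M/n)\mathbb Eh(x)$, we also have $\mathbb EW\ge(1-\kappa/2)\pi(H)$.

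Let $Z=nW/R$, and obtain $Z_j$ by omitting the term $t_j(x)=H(x,Y_j')/n$ from $h$. The function $\psi$ is increasing and $1$-Lipschitz, so $0\le Z-Z_j\le1$. It is concave and vanishes at zero, so $\psi(h)-\psi(h-t_j)\le t_j\psi(h)/h$. This gives $\sum_j(Z-Z_j)\le Z$. By (6.2), with probability at least $1-e^{-s}$,

$$
W\ge\mathbb EW-\sqrt{2sR\,\mathbb EW/n}\ge(1-\kappa/2)\mathbb EW-\frac{sR}{\kappa n}.
$$

Combining the three estimates proves part 1.

2) Put $K=2R+(\ell+1)M/n$ and $T=(\mu+\mu_n)(h1_{h>K})$. The event $h(x)>K$ implies

$$
\sum_{j\ge2}H(x,Y_j')/M>2nR/M+\ell.
$$

The latter event is independent of $Y_1'$. It has probability at most $e^{-\ell}$, by Markov's inequality and the bound $e^u\le1+2u$ on $[0,1]$. By symmetry,

$$
\mathbb E[h(x)1_{h(x)>K}]=\mathbb E[H(x,Y_1')1_{h(x)>K}]\le e^{-\ell}\nu(H(x,\cdot)).
$$

Thus $\mathbb ET\le2e^{-\ell}\pi(H)$.

Let $u(x)=\nu_n(k(x,\cdot))$. Then $|u|\le h$, and Cauchy–Schwarz gives $u(x)^2\le h(x)\,\nu_n((k^2/H)(x,\cdot))$. Condition on $Y'$ and apply (6.1) to $-u1_{h\le K}$ with $\beta=K$. Removing the indicator on both sides costs at most $T$. Hence, with probability at least $1-e^{-s}$,

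$$
-\pi_n(k)\le\nu_n(v)+\frac{Ks}{\kappa n}+T,\qquad v(y)=\int\Big(-k+\frac{\kappa k^2}H\Big)(x,y)\,\mu(dx).
$$

The integrand is at most $2|k|$ in absolute value. Therefore $|v|\le2R$, and Cauchy–Schwarz gives $\nu(v^2)\le4R\,\pi(k^2/H)$. Applying (6.1) to $v$ with $\beta=2R$ finishes the proof. ∎

### 6.2 Proof of the Upper Bound

*Proof of Lemma 4.2.* Put $f(t)=t^{\alpha-1}/(\alpha-1)$ and $g(t)=t^\alpha/\alpha$, so that $\widehat V(r)=P_n(f(r))-\pi_n(g(r))$. For numbers $r,w\in[\tau,B]$ write

$$
\Delta=f(r)-f(w),\qquad D=g(r)-g(w)-w\Delta=\int_w^r(t-w)t^{\alpha-2}dt\ge0.
$$

There is $c_0>0$ such that

$$
r>2w\ \Longrightarrow\ D\ge c_0w\Delta\ge0,\tag{6.4}
$$

$$
r\le2w\ \Longrightarrow\ (g(r)-g(w))^2\le Cw^\alpha D,\quad w\Delta^2\le C(r^{\alpha-1}\vee w^{\alpha-1})D.\tag{6.5}
$$

The case $w=0$ is trivial, and otherwise we may take $w=1$ by homogeneity. For (6.4), the ratio $D/\Delta$ is the average of $t-1$ over $[1,r]$ with weight $t^{\alpha-2}$, so it increases with $r$. For (6.5), $D$ vanishes only at $r=1$, and to exactly second order. As $r\to0$, it has a positive limit if $\alpha>1$, and it is of order $r^{\alpha-1}$ if $\alpha<1$. The required ratios are therefore bounded on $(0,2]$.

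Now fix a critic $r\in\mathcal R$ and take $w=\bar\rho$ pointwise. Define

$$
k_1=(g(r)-g(\bar\rho))1_{r\le2\bar\rho},\qquad k_2=(1+c_0)\bar\rho\Delta\,1_{r>2\bar\rho},
$$

$$
\mathcal E=\pi(k_1+k_2-\bar\rho\Delta)=\pi\big(D1_{r\le2\bar\rho}+c_0\bar\rho\Delta1_{r>2\bar\rho}\big)\ge0.
$$

By (6.4),

$$
\widehat V(r)-\widehat V(\bar\rho)\le P_n(\Delta)-\pi_n(k_1)-\pi_n(k_2).\tag{6.6}
$$

Put $\beta=S/|\alpha-1|$ and $H=(2\bar\rho)^\alpha/\alpha$. Then $|\Delta|\le\beta$ and $|k_1|\le H$. From (6.5) and the definition of $\mathcal E$,

$$
\pi(\bar\rho\Delta^2)/\beta+\pi(k_1^2/H)+\pi(k_2)\le C\mathcal E.\tag{6.7}
$$

Both $H$ and $k_2$ are at most $CS\bar\rho$. They are also at most $CB^\alpha$, since $k_2\le g(r)$. By (2.2), the integral of $\bar\rho$ in either variable is at most $2$. Thus $H$ and $k_2$ are $(CB^\alpha,CS)$-kernels.

The function $\phi=\Delta+\kappa\Delta^2/\beta$ is nonpositive where $\Delta\le0$ and nonnegative where $\Delta\ge0$. On $\{\rho>B\}$ we have $\Delta\le0$ and $P\ge\bar\rho\pi$. On $\{\rho<\tau\}$ we have $\Delta\ge0$ and $P\le\bar\rho\pi$. Elsewhere $P=\bar\rho\pi$. Consequently $P(\phi)\le\pi(\bar\rho\phi)$.

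Apply (6.1) to $\Delta$, part 2 of Lemma 6.1 to $k_1$ with $\ell=\log(1/\eta)$, and part 1 to $k_2$. By (6.6) and (6.7), with probability at least $1-5e^{-s}$,

$$
\widehat V(r)-\widehat V(\bar\rho)\le-(1-C\kappa)\mathcal E+\frac{Cs}{\kappa}\Big(\frac Sn+\frac{\ell B^\alpha}{n^2}\Big)+T.
$$

Choose $\kappa$, depending only on $\alpha$, so that the first term is nonpositive. With $s=d+6$, a union bound over $\mathcal R$ has failure probability below $0.02$. The kernel $H$, and hence $T$, is the same for all critics. By Markov's inequality, $T\le C\eta\,\pi(\bar\rho^\alpha)$ with probability at least $0.97$. This proves (4.2). ∎

*Proof of Theorem 4.1.* Let $\eta=c\epsilon$ and $A_0=1\wedge B^{\alpha-1}$. Then $\tau^\alpha=\eta A_0$ when $\alpha<1$, and we set $\tau=0$ when $\alpha>1$. The assumption on $n$ ensures that

$$
n\ge B^a\max\{\eta^{-2},\,d\eta^{-1/(\alpha\wedge1)}\},\qquad n^2\ge B^{2b}\max\{\eta^{-2},\,d\eta^{-1}\log(1/\eta)\}.\tag{6.8}
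$$

In both cases $B^\alpha=A_0B^{2b}$ and $S=\eta A_0B^a\eta^{-1/(\alpha\wedge1)}$. So each of the last two terms in the bracket in (4.2) is at most $\eta A_0$.

Put $F=P(\bar\rho^{\alpha-1})$, $G=\pi(\bar\rho^\alpha)$, $\bar A=L(\bar\rho)$ and $A=A(P)$. We consider two cases.

1) $\alpha>1$. Here $G\le F\le A$, and $\bar\rho^\alpha$ is a $(B^\alpha,B^{\alpha-1})$-kernel. The bounds $\bar\rho^{\alpha-1}\le B^{\alpha-1}$ and (6.3) give, for any $n$,

$$
\operatorname{Var}\widehat L(\bar\rho)\le C\Gamma F,\qquad \Gamma=\frac{B^{\alpha-1}}n+\frac{B^\alpha}{n^2}.\tag{6.9}
$$

If $A=\infty$ there is nothing to prove. Otherwise, (6.8) and $A\ge1$ show that this variance is at most $C\eta^2A^2$. By Chebyshev's inequality, $|\widehat L(\bar\rho)-\bar A|\le C\eta A$ with probability at least $0.95$. Lemma 4.2 and (2.4) then give $\widehat A\le(1+C\eta)A$.

If $P\in\mathcal P(\mathcal R)$, then $\bar\rho=\rho$ is one of the critics and $\bar A=A$. In that case we also have $\widehat A\ge(1-C\eta)A$.

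2) $\alpha<1$. Here $F\ge A_0$, so $A_0$, $F$ and $G$ are all at most $C\bar A$. By Jensen's inequality, $\bar\rho^\alpha$ is a $(B^\alpha,2)$-kernel. Since $B^a\ge1/A_0$, (6.3) and (6.8) give $\operatorname{Var}\pi_n(\bar\rho^\alpha)\le5\eta^2A_0G$.

Splitting according to whether $\rho>B$ gives

$$
P(\bar\rho^{2\alpha-2})\le A_0^2+\pi(\bar\rho^{2\alpha-1}).
$$

If $\alpha\ge1/2$, Jensen's inequality bounds the last term by $G^{2-1/\alpha}\le C\bar A^2B^a$. If $\alpha<1/2$, it is at most $\tau^{2\alpha-1}=\eta^2A_0^2/\tau$, and $n\ge1/\tau$ by (6.8). In either case $\operatorname{Var}P_n(\bar\rho^{\alpha-1})\le C\eta^2\bar A^2$. Hence, with probability at least $0.95$,

$$
|\widehat L(\bar\rho)-\bar A|\le C\eta\bar A.\tag{6.10}
$$

Apply Lemma 4.2 to the critics $r\vee\tau$, and recall that $\alpha(\alpha-1)<0$. Together with (2.4), this gives $\widehat A\ge(1-C\eta)\bar A\ge(1-C\eta)A$.

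If $P\in\mathcal P(\mathcal R)$, then $\bar\rho$ is one of these critics. Moreover $A\ge A_0$, $F\le A$ and $G\le A+\tau^\alpha$. Thus $\bar A\le(1+\eta)A$, and (6.10) gives $\widehat A\le(1+C\eta)A$.

In both cases the theorem follows by taking logarithms and choosing $c$ small enough. ∎

### 6.3 Proof of the Lower Bound

We use the standard reduction to testing. Consider two priors on $\mathcal P(\mathcal R)$ whose values of $I_\alpha$ are separated by more than $2\epsilon$. An estimator with the required accuracy distinguishes them with both error probabilities at most $0.1$. The two laws of the sample must then be at total variation distance at least $0.8$.

It suffices to obtain each of the four terms of (3.1) separately. Put $s=C_1\epsilon$, where $C_1\ge8$ is a large constant, and choose $\epsilon_0$ so that $s\le1/2$. Each construction will change $\log A$ by at least $cs$, which gives the required separation.

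**The basic model.** For $\lambda\in(0,1]$ let $w=\lambda^{1/(\alpha\wedge1)}B^{-a}$. Put $q=1-w$ if $\alpha<1$ and $q=w$ if $\alpha>1$, and let $N=\lceil B/(8q)\rceil$. Generate labels $Z,Z'\in\{1,\dots,N\}$ by tossing a coin. With probability $q$ they equal a single uniform draw, and otherwise they are two independent uniform draws. For large $B$ the density ratio satisfies

$$
\rho_0=1-q+qN1_{z=z'}\le B/4.
$$

The contributions to $A$ from the diagonal and from its complement are

$$
A_{=}=\frac{(1-q+qN)^\alpha}N,\qquad A_{\ne}=\Big(1-\frac1N\Big)(1-q)^\alpha.\tag{6.11}
$$

As $B\to\infty$, uniformly in $\lambda$,

$$
(A_=,A_{\ne})\sim\begin{cases}\big((B/8)^{\alpha-1},\ \lambda B^{\alpha-1}\big),&\alpha<1,\\ \big(8^{1-\alpha}\lambda,\ 1\big),&\alpha>1.\end{cases}\tag{6.12}
$$

The *rare event* is $\{Z\ne Z'\}$ if $\alpha<1$ and $\{Z=Z'\}$ if $\alpha>1$. It has probability at most $2w$ and carries a fraction of order $\lambda$ of $A$. When $\lambda=1$, we have $A_=\asymp A_{\ne}$ and $N\ge B^{2b}/8$.

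**1) The term $B^a/\epsilon^2$.** Take $\lambda=1$. Keep $N$ fixed and replace $w$ by $(1+s)w$. By (6.11), the logarithmic derivative with respect to $\log w$ is at least $c$ for the contribution of the rare event, and is $O(w)$ for the other contribution. For large $B$, therefore, $\log A$ changes by at least $cs$.

Let $\mathcal R$ consist of the two density ratios. The Kullback–Leibler divergence between the two sequences of coins is at most $2nws^2$. Data processing and Pinsker's inequality give $n\ge cB^a/\epsilon^2$.

**2) The term $B^b/\epsilon$.** We may assume $\epsilon\ge B^{-b}$, since otherwise the first term is larger. Take $\lambda=1$, so that $s\ge N^{-1/2}$. Keep $q$ fixed and compare $N$ with $N'=\lceil(1+s)N\rceil\le(1+2s)N$. The logarithmic derivatives of $A_=$ and $A_{\ne}$ with respect to $\log N$ are $\alpha-1+O(1/B)$ and $O(1/N)$. Again $\log A$ changes by at least $cs$.

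Replace the labels by $N$, respectively $N'$, independent uniform points of $[0,1]$. As functions on $[0,1]^2$, the two density ratios do not depend on these points, so $|\mathcal R|=2$.

The sample is a function of the coins and of $2n$ label draws. After $k$ distinct labels have been drawn, the next draw is a uniformly chosen old label with probability $k/N$, respectively $k/N'$. Otherwise it is a fresh uniform point. If $2n\le N/2$, the chain rule bounds the divergence between the two sequences of draws by

$$
2n\max_{1\le k\le2n}\frac{(k/N-k/N')^2}{(k/N')(1-k/N')}\le\frac{32n^2s^2}{N}.
$$

Hence $n\ge\min\{N/4,\,c\sqrt N/s\}\ge cB^b/\epsilon$.

**Adding many alternatives.** For the remaining terms let $J=2^d-1$. Append vectors $U,V\in\{1,2,3\}^J$ to $Z,Z'$, respectively. Under the null law, all their coordinates are independent and uniform, and the ratio remains $\rho_0$. Alternative $j$ will change only the conditional law of $(U_j,V_j)$ given the labels. It will have a ratio $\rho_j\le3\rho_0\le B$, and we take $\mathcal R=\{\rho_0,\dots,\rho_J\}$.

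Condition on the labels of the whole sample. Under the null law, the likelihood ratios $\Lambda_1,\dots,\Lambda_J$ of the alternatives are then independent and have mean one. In both constructions below, $\Lambda_j\le9^T$ for a count $T$ determined by the labels. If $T\le d/4$, the conditional total variation distance between the null law and the uniform mixture of the alternatives is at most

$$
\frac12\sqrt{\frac{9^T-1}{J}}\le\frac12.
$$

If $\mathbb ET\le d/40$, the unconditional distance is thus at most $0.6$. A successful estimator therefore requires

$$
\mathbb ET>d/40.\tag{6.13}
$$

**3) The term $dB^a\epsilon^{-1/(\alpha\wedge1)}$.** Take $\lambda=s$. Under alternative $j$, let $U_j=V_j$ be uniform on the rare event. The marginals are unchanged, and on that event the ratio is multiplied by $3\cdot1_{u_j=v_j}$. The contribution of the rare event is multiplied by $3^{\alpha-1}$, so $\log A$ changes by at least $cs$.

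Let $T$ count the observations in the rare event. Then $\Lambda_j\le3^T$ and $\mathbb ET\le2nw$. Now (6.13) gives $n\ge cd/w$, as required.

**4) The term $B^b\sqrt{d/\epsilon}$.** We may assume $\epsilon\ge B^{-2b}$, since otherwise the preceding term is larger. Take $\lambda=1$ and mark $\lceil sN\rceil\le2sN$ of the labels. For each marked label $z$, draw a hidden symbol $\theta_z\in\{1,2,3\}$, independently and uniformly.

Under alternative $j$, let both marginals be as in the null law, except that the $j$th symbol attached to a marked label $z$ is uniform on $\{1,2,3\}\setminus\{\theta_z\}$. Define

$$
K(u,v)=\begin{cases}2/3,&u=v,\\4/3,&u\ne v.\end{cases}
$$

Let $\rho_j=\rho_0K(u_j,v_j)$ when $z=z'$ is marked, and $\rho_j=\rho_0$ otherwise. On any two symbols, each row and each column of $K$ averages to one. Thus $\rho_j$ is a valid density ratio for these marginals, for every $\theta$, and the law of the labels is unchanged. A fraction at least $s$ of $A_=$ is multiplied by $((2/3)^\alpha+(4/3)^\alpha)/2\ne1$. So $\log A$ changes by at least $cs$.

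A single observation reveals nothing. Indeed, suppose that $Z=Z'$ is marked and average over $\theta_Z$. A given pair $u=v$ has probability $\frac23\cdot\frac14\cdot\frac23=\frac19$, and a given pair $u\ne v$ has probability $\frac13\cdot\frac14\cdot\frac43=\frac19$. In all other cases the two symbols are clearly independent and uniform after averaging.

Let $T$ count the observations that share a marked label with another observation. Each remaining observation contributes a factor one to $\Lambda_j$, so $\Lambda_j\le9^T$. Two observations share a marked label with probability at most $4(2sN)/N^2$. Hence $\mathbb ET\le8n^2s/N$, and (6.13) gives $n\ge cB^b\sqrt{d/\epsilon}$. This completes the proof of Theorem 3.1. ∎

### 6.4 Proof of the Certification Results

*Proof of Theorem 4.4.* Suppose that $Q$ is a random law with $I_\alpha(Q)\le t$ almost surely, and that $\mathbb E[Q^n]$ is within $0.1$ of $P^n$ in total variation. Then every certificate is at most $t$ with $P^n$-probability at least $0.8$, so $\mathsf C_{\alpha,n}(P)\le t$. Both upper bounds follow from this observation.

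**1) Upper bound for $\alpha<1$.** We use three choices of $Q$. The choice $Q=P$ gives $t=I_\alpha(P)$.

Next take $Q=(1-w)P+w\pi$ with $w=1/(10n)$. It has the same marginals as $P$, so $A(Q)\ge w^\alpha$. This gives $t=\frac{\alpha}{1-\alpha}\log(10n)$.

Finally, let $Q$ be the empirical measure of $5n^2$ independent draws from $P$. Each atom of its first marginal has mass at least $1/(5n^2)$, so its density ratio is at most $5n^2$. A sample from $Q$ can be coupled to agree with a sample from $P$ unless some draw is selected twice. This has probability at most $0.1$, giving $t=\log(5n^2)$.

**2) Lower bound for $\alpha<1$.** Take $B=cn^{\min\{1/a,2\}}$. If $B<1$, the certificate $0$ suffices. Otherwise, for $c$ small enough, Theorem 4.1 applies to groups of size $\lfloor n/3\rfloor$, with $d=1$, $\epsilon=1/2$ and $\mathcal R=\{\rho\wedge B\}$. Its first assertion shows that $\widehat I-1/2$ is a certificate.

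Under $P$ we have $F\le A(P)+B^{\alpha-1}$ and $G\le A(P)+\tau^\alpha$. By (6.10), $\widehat A\le C(A(P)+B^{\alpha-1})$ with probability at least $0.95$. On this event $\widehat I\ge\min\{I_\alpha(P),\log B\}-C$.

**3) Upper bound for $\alpha>1$.** Put $B=B_{100n}$, $F=P((\rho\wedge B)^{\alpha-1})$ and $q_0=P(\rho>B)$. By (4.3),

$$
q_0\le\frac1{100n}+\frac{B}{(100n)^2},\qquad q_0B^{\alpha-1}\le F.\tag{6.14}
$$

Discarding $\{\rho>B\}$ changes the marginals and may create new large ratios. To prevent this we first prune the space. Start with $E=\mathcal X$ and $E'=\mathcal Y$. Delete from $E$ every $x$ with

$$
\int_{E'}\rho(x,y)1_{\rho(x,y)\le B}\,\nu(dy)<1/4.
$$

Then do the same to $E'$ with the variables interchanged, and continue alternately. Write $E,E'$ for the limiting sets. Let $P_0$ be the restriction of $P$ to $(E\times E')\cap\{\rho\le B\}$, and let $P_1=P-P_0$ have mass $q$.

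By dominated convergence, the marginals of $P_0$ are at least $\mu/4$ on $E$ and $\nu/4$ on $E'$. Each deletion removes mass at most one quarter of the marginal measure of the deleted set. Since $\mu(E^c)\le q$ and $\nu(E'^c)\le q$, we get $q\le q_0+q/2$. Thus $q\le2q_0$.

For a finite measure $M$ with marginals $M_X,M_Y$, write

$$
\mathcal A(M)=\int\Big(\frac{dM}{d(M_X\times M_Y)}\Big)^{\alpha-1}dM.
$$

The bounds on the marginals give $\mathcal A(P_0)\le16^{\alpha-1}F$. If $q\le1/(10n)$, take $Q=P_0/(1-q)$. Then $Q^n$ is within $0.1$ of $P^n$, and $A(Q)\le CF$.

If $q>1/(10n)$, then (6.14) implies $q\le3B/(100n)^2$. Let $k=\lceil5n^2q^2\rceil\le105n^2q^2$. Let $P_1'$ be $q$ times the empirical measure of $k$ independent draws from $P_1/q$, and put $Q=P_0+P_1'$. In a sample from $Q$, some draw is selected twice with probability at most $n^2q^2/(2k)\le0.1$. So $\mathbb E[Q^n]$ is within $0.1$ of $P^n$.

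The ratio appearing in $\mathcal A(P_1')$ is at most $k/q\le B$. Hence $\mathcal A(P_1')\le qB^{\alpha-1}\le2F$. The marginals of $Q$ dominate those of each summand, and $(u+v)^\alpha\le2^{\alpha-1}(u^\alpha+v^\alpha)$. Therefore

$$
A(Q)\le2^{\alpha-1}\big(\mathcal A(P_0)+\mathcal A(P_1')\big)\le CF.
$$

In either case $\mathsf C_{\alpha,n}(P)\le J_{100n}(P)+C$.

**4) Lower bound for $\alpha>1$.** If $cn\le1$ or $B_{cn}\le1$, the certificate $0$ suffices. Otherwise put $B=B_{cn}$ and $r=\rho\wedge B$. Use groups of size $n'=\lfloor n/3\rfloor$, which is at least $n/4$ when $c$ is small. Define $\Gamma$ by (6.9) with $n'$ in place of $n$.

Suppose the data come from an arbitrary law $Q$, with clipped ratio $\bar\rho_Q$. Dropping the negative term of $\widehat L$ and using Markov's inequality gives $\widehat L(\bar\rho_Q)\le20\alpha A(Q)$ with probability at least $0.95$. Apply Lemma 4.2 to $\{r\}$ with $d=1$ and $\eta=1/2$. There is a constant $C_2$ such that $\widehat L(r)\le C_2(A(Q)+\Gamma)$ with probability at least $0.9$. Thus

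$$
\widetilde I=\frac1{\alpha-1}\log\max\{1,\ \widehat L(r)/C_2-\Gamma\}
$$

is a certificate.

Now let the data come from $P$, and put $F=P(r^{\alpha-1})$. Equation (4.3) gives $\Gamma\le4cF$. We have $\mathbb E\widehat L(r)\ge F$ because $\pi(r^\alpha)\le F$, and (6.9) bounds the variance by $CcF^2$. For small $c$, Chebyshev's inequality shows that $\widehat L(r)/C_2-\Gamma\ge F/(4C_2)$ with probability at least $1/2$. On this event $\widetilde I\ge J_{cn}(P)-C$. ∎

*Proof of Corollary 4.5.* By monotonicity of power means, $I_\alpha$ is nondecreasing in $\alpha$. For the same reason,

$$
\frac{1-\alpha}{\alpha}I_\alpha=-\log\big(\pi(\rho^\alpha)^{1/\alpha}\big)
$$

is nonincreasing on $(0,1)$. If $\alpha\ge2/3$, the hypothesis and Theorem 4.4 give $I_{2/3}\le I_\alpha\le2\log n+C+t$. If $\alpha<2/3$, they give $I_{2/3}\le2aI_\alpha\le2\log n+C(1+t)$. The claim follows from part 1 of Theorem 4.4 at the order $2/3$. ∎

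### 6.5 Proof of the Result for Sibson's Information

*Proof of Theorem 3.3.* **1) Upper bound.** For almost every $y$, the function $\rho(\cdot,y)\le B$ has $\mu$-integral one. So $m(y)$ lies between $1$ and $B^{\alpha-1}$.

Put $\widehat m(y)=\mu_n(\rho(\cdot,y)^\alpha)$ and $v=B^{2b}/n$, and assume $v\le1$. The ratio $\xi=\widehat m(y)/m(y)$ has mean one and is a sum of independent variables in $[0,v]$. Hence $\operatorname{Var}\xi\le v$ and $\mathbb Ee^\xi\le e^2$. Since $|\xi^{1/\alpha}-1|\le C|\xi-1|(1+\xi^{1/\alpha})$, Cauchy–Schwarz gives $\mathbb E|\xi^{1/\alpha}-1|\le C\sqrt v$.

The extreme values of $m^{1/\alpha}$ differ by a factor at most $B^a$. So $\nu_n(m^{1/\alpha})$ has relative variance at most $B^a/n$. Together these estimates give

$$
\mathbb E\Big|\frac{\nu_n(\widehat m^{1/\alpha})}{\nu(m^{1/\alpha})}-1\Big|\le C\sqrt{B^\gamma/n}.
$$

Markov's inequality proves the upper bound.

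**2) Lower bound for $\alpha\le1/2$.** Here $\gamma=a$. Let $X$ be uniform on $N=\lfloor B\rfloor$ symbols. Let $Y=X$ with probability $1-w$, and let $Y=*$ otherwise. For every $w$, a version of the density ratio is $N1_{x=y}+1_{y=*}$. Moreover,

$$
\nu(m^{1/\alpha})=(1-w)N^{-a}+w.
$$

The choices $w=0$ and $w=N^{-a}$ give values of $I^{\rm S}_\alpha$ that differ by at least a constant. The total variation distance between the samples is at most $nN^{-a}$. For small $\epsilon$, therefore, $n\ge cB^a$.

**3) Lower bound for $\alpha>1/2$.** Here $\gamma=2b$, and $1/\alpha$ is not an integer. Take the basic model of Section 6.3 with $\lambda=1$, and give each label $z$ a parameter $\theta_z\in[0,1]$. Append to $Z$ a symbol $U\in\{-1,0,1\}$ that takes each nonzero value with probability $\theta_Z/2$. Append to $Z'$ a uniform sign $V$. For these marginals,

$$
\rho=\rho_0\,(1+uv1_{z=z'})\le B
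$$

is a valid density ratio, and it does not depend on $\theta$. Direct calculation gives

$$
m(z',v)=(A_=+A_{\ne})(1+\beta\theta_{z'}),\qquad \beta=\frac{(2^{\alpha-1}-1)A_=}{A_=+A_{\ne}}.
$$

By (6.12), $\beta$ converges as $B\to\infty$ to a nonzero limit $\beta_\infty>-1$.

Fix an integer $k\ge1$. The function $(1+\beta_\infty\theta)^{1/\alpha}$ is not a polynomial on $[0,1]$. By the Hahn–Banach and Riesz theorems, some signed measure annihilates all polynomials of degree at most $k$ but does not annihilate this function. Normalize its positive and negative parts. This gives two probability laws with the same first $k$ moments, under which the function has different means.

Draw the $\theta_z$ independently from one law or the other. By the law of large numbers, as $B\to\infty$ the values of $I^{\rm S}_\alpha$ under the two priors concentrate at points whose distance is bounded below in terms of $\alpha$ and $k$. Choose $\epsilon$ smaller than a third of this lower bound.

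Given the labels, the probability of the observed symbols is a product over $z$ of polynomials in $\theta_z$. The degree in $\theta_z$ is at most the number of observations with $Z=z$. The two conditional laws therefore agree unless some such number exceeds $k$. That event has probability at most $n^{k+1}/N^k$. For large $B$, a successful estimator thus needs

$$
n\ge\tfrac12N^{k/(k+1)}\ge cB^{2bk/(k+1)}.
$$

Taking $k$ large enough proves the theorem. ∎
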